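# Full-Batch DRAG Can Overfit Because of Its Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dimension-Reduced Adaptive Gradient method (DRAG) minimizes an Adam-type model over a trust region spanned by $k$ directions. The small subspace is meant to prevent overfitting. We show that it can be the cause of overfitting. We study convex, smooth, Lipschitz losses, with full-batch gradients, exact subproblem solutions, no weight decay and a constant learning rate $\eta\le1$.

For every $k\ge2$ and every sample size $n$, we construct a problem in dimension $O(n)$ on which the training loss tends to zero while every iterate has excess population risk $\Omega(\eta^2)$. When $\eta$ is below a threshold that depends only on the moving-average parameters, this order is tight. In the same range, both the one-direction and the full-space variants reach risk $O(n^{-1/2})$. With the best constant learning rate and unlimited data, the worst-case risk averaged over $T$ steps is therefore $\Theta(T^{-2/3})$ for DRAG and $\Theta(T^{-1})$ for both extremes. A second example, with two directions and no first-moment averaging, keeps both stepsizes bounded and still has risk $\Omega(\eta^2/\log^2(n/\eta))$ with probability at least $1/2$.

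## 1 Introduction

Adam (Kingma & Ba, 2014) often trains faster than SGD but can perform worse on test data. One explanation is that its updates leave the span of the gradients (Wilson et al., 2017).

DRAG (Anonymous) turns this explanation into a design rule. Its authors view SGD as a search along one direction and Adam as a search along all directions, and they attribute overfitting to the larger search. They therefore solve a trust-region subproblem in the plane of the averaged gradient and the previous step. They also define variants with one direction, with $k$ directions and with the full space. Their theorems concern stationarity. Their case for generalization rests on experiments and on the span property.

We determine how good a generalization guarantee for the full-batch method can be in smooth stochastic convex optimization, where gradient descent generalizes optimally. The answer is not monotone in the size of the search space. Our contributions, all for a constant learning rate $\eta\le1$, exact subproblem solutions and no weight decay, are the following.

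- For every $k\ge2$, DRAG has a worst-case risk floor $\Omega(\eta^2)$. More data, early stopping and tuning of the moving averages do not remove it.
- Capping the two stepsizes at $50\eta$ and $50$ does not repair the method. For $k=2$ without first-moment averaging and a fixed $\eta$, risk $\epsilon$ still requires $\exp(\Omega(\epsilon^{-1/2}))$ samples.
- For sufficiently small $\eta$, the floor is $O(\eta^2)$, and it is absent for one direction and for the full space. The best iteration complexity is then $\Theta(\epsilon^{-3/2})$ with the reduced subspace and $\Theta(\epsilon^{-1})$ at either extreme.

## 2 Related Work

Empirical risk minimizers can overfit convex problems (Shalev-Shwartz et al., 2010), even in dimension linear in the sample size (Feldman, 2016; Burla & Livni, 2026). Without a smoothness bound, gradient descent can overfit too (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024). We borrow two devices from this literature. One is Feldman's family of nearly orthogonal bad directions. The other, from Schliserman et al. (2024), is to store the sample in the iterate and decode it through the loss. Those constructions enlarge the decoded signal through non-smoothness. Here the loss is smooth, and the subspace search enlarges the signal.

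On smooth convex losses, gradient descent is stable and generalizes (Bousquet & Elisseeff, 2002; Hardt et al., 2016). Attia & Koren (2021) proved that Nesterov's method is exponentially unstable. Like them, we insert curvature along a trajectory in our second example. The closest population-risk lower bounds we know are those of Schliserman et al. (2025) for sharpness-aware methods, which evaluate gradients at perturbed points. Their example for sharpness-aware gradient descent has dimension $2^nT$ and succeeds with probability $1/2$. Our first example has dimension $O(n)$ and works for every sample and at every iteration.

DRAG takes its subspace from DRSOM (Zhang et al., 2022). We know of no earlier population-risk lower bound for such subspace methods, and no earlier separation of an intermediate search space from both extremes.

## 3 Method

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let
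$$F(x)=\mathbb E f(x,z),\qquad F_S(x)=\frac1n\sum_{i=1}^nf(x,z_i).$$
Here $n$ is the sample size, whereas the DRAG paper uses $n$ for the dimension.

### 3.1 Details of the algorithm

For $\beta\in[0,1)$, the bias-corrected moving average of a sequence is the convex combination
$$(M_\beta a)_t=\sum_{j<t}\frac{(1-\beta)\beta^{t-1-j}}{1-\beta^t}\,a_j .$$
Fix $\beta_1,\beta_2\in[0,1)$, $\nu\in[0,1/4]$ and $\eta\in(0,1]$. Start at $x_0=0$ and put
$$g_t=\nabla F_S(x_t),\qquad v_t=(M_{\beta_1}g)_t,\qquad D_t=\operatorname{diag}\sqrt{(M_{\beta_2}g^2)_t},$$
with squares and roots taken coordinatewise. The update is $x_t=x_{t-1}+d_t$, where
$$d_t\in\arg\min\Big\{\langle v_t,p\rangle+\tfrac12\langle p,(D_t+\nu I)p\rangle:\ p\in V_t,\ \|p\|\le\eta\|v_t\|\Big\}.\tag{1}$$
The $k$-direction method uses $V_t=\operatorname{span}\{v_t,d_{t-1},\dots,d_{t-k+1}\}$, with $d_j=0$ for $j\le0$. We write $k=\mathrm{full}$ when $V_t$ is the whole space.

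For $k=2$ this is Algorithm 1 of the DRAG paper with full batches and zero weight decay. Its stepsizes are defined by $d_t=-\alpha_{1t}v_t+\alpha_{2t}d_{t-1}$. We do not model the numerical replacement of the Gram matrix described in that paper's Appendix B.

### 3.2 Why the reduced subspace can overfit

The matrix $D_t$ tilts the step away from $-v_t$ by an angle of order $\eta$. Suppose that the model favors a tilt toward a harmless direction $u$, but the only second direction available is $u+w$. The method then moves along $w$ as far as it moves along $u$.

The second direction is the component of $d_{t-1}$ transverse to $v_t$, and its length does not matter to (1). A very small change in one gradient can therefore select $w$. We arrange that $w$ costs nothing on the sample and is penalized on fresh data. A full-space search can move along $u$ alone.

## 4 Generalization analysis in smooth stochastic convex optimization

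**Definition 1.** *The average excess risk is* $\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E[F(x_t)-\min F]$.

**Assumption 1.** *Each $f(\cdot,z)$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth, and $f(0,z)\le1$. The risk $F$ has a minimizer $x^*$ with $\|x^*\|\le1$.*

**Theorem 1.** *Let $n\ge1$ and $\eta\in(0,1]$. There is a problem in dimension $23n+2$ satisfying Assumption 1, with $\min F=0$, that has the following property. For every integer $k\ge2$, all $\beta_1,\beta_2,\nu$ as in Section 3.1, and every sample of size $n$,*
$$F_S(x_t)\to0,\qquad F(x_t)\ge10^{-8}\eta^2\quad\text{for all }t\ge0 .$$

**Remark 1.** The proof is in Appendix B. The iterates stay in the span of the gradients, so the span property does not ensure generalization even for convex smooth losses. The example makes $v_2$ and $d_1$ almost parallel, which produces very large stepsizes at $t=2$. The next theorem avoids this.

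**Theorem 2.** *Let $k=2$, $\beta_1=0$ and $n\ge2$, and fix $\eta,\beta_2,\nu$ as in Section 3.1. There is a problem in dimension $O(n^2)$ satisfying Assumption 1, with $\min F=0$, such that with probability at least $1/2$ we have $F_S(x_t)\to0$ and, for all $t$,*
$$|\alpha_{1t}|\le50\eta,\qquad|\alpha_{2t}|\le50,\qquad F(x_t)\ge\frac{c\,\eta^2}{\log^2(n/\eta)} .$$
*Here $c>0$ is an absolute constant.*

**Remark 2.** The proof is in Appendix C. Adding the two caps to (1) leaves this run unchanged. The DRAG paper's convergence theorems assume bounded stepsizes and also a positive lower bound on $\alpha_{1t}$. In our run $\alpha_{1t}<0$ at $t=3$, so the latter hypothesis does not follow from the design of the algorithm.

**Theorem 3.** *Suppose Assumption 1 holds. Let $B=1/(1-\max\{\beta_1,\beta_2\})$ and $\eta\le\eta_0:=1/(3000B)$. For $k\in\{1,\mathrm{full}\}$,*
$$\mathcal E_T\le\frac3{\eta T}+\frac{16\eta T}{n}.$$
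*For every integer $k\ge2$,*
$$\mathcal E_T\le\frac6{\eta T}+\frac{32\eta T}{n}+36B^2\eta^2 .$$

**Remark 3.** The proof is in Appendix D. With $\eta T\asymp\sqrt n$, both extremes attain risk $O(n^{-1/2})$ at a fixed learning rate. In this range of $\eta$, the case $k=1$ is momentum gradient descent and serves as a baseline. The full-space method is not Adam itself, because its trust region is active. It has the same model and radius as DRAG, and differs only in $V_t$.

**Corollary 4.** *Fix $\beta_1,\beta_2,\nu$. Let $\mathcal R_k(T)=\inf_{\eta\in(0,1]}\inf_n\sup\mathcal E_T$, where the supremum is over problems of any dimension satisfying Assumption 1. With constants depending only on $B$,*
$$\mathcal R_k(T)=\begin{cases}\Theta(T^{-1}),&k\in\{1,\mathrm{full}\},\\ \Theta(T^{-2/3}),&k=2,3,\dots\end{cases}$$

## 5 Conclusion

For full-batch training on smooth convex losses with a small constant learning rate, DRAG's reduced subspace creates a worst-case risk floor of order $\eta^2$ that neither extreme has. A general explanation of its good test performance therefore needs more than a count of directions or the span property. Our examples are worst-case constructions and do not dispute the reported experiments. Mini-batches, weight decay and learning-rate schedules are not covered.

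## References

I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Anonymous. Dimension-reduced adaptive gradient method. Manuscript under double-blind review.

A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

D. Kingma, J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

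R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.

S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

C. Zhang, D. Ge, B. Jiang, Y. Ye. DRSOM: A dimension reduced second-order method and preliminary analyses. arXiv:2208.00208, 2022.

## A The trust-region subproblem

**Lemma 5.** *Consider (1) with data $v\in V$ and diagonal $0\preceq D\preceq hI$, where $\eta(h+\nu)\le1/2$. Its solution $p$ is unique and $\|p\|=\eta\|v\|$. Moreover, with $\Pi_V$ the orthogonal projection onto $V$,*
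$$\Pi_V(D+\lambda I)p=-v\quad\text{for some }\lambda\in[1/\eta-h,\,1/\eta].\tag{2}$$
*The residual $r=p+\eta v$ has the following properties.*

*(a) $\|r\|\le\eta^2h\|v\|$, and $r=0$ if $V$ is a line.*

*(b) If $V$ is the whole space and $(v',D',h')$ is another such triple, then*
$$\|r-r'\|\le83\eta^2\big[(h+h')\|v-v'\|+(\|v\|+\|v'\|)\|D-D'\|\big].$$

*Proof.* If $v=0$, then $p=0$. Otherwise the KKT conditions give the equation in (2) with $\lambda\ge\nu$, and the constraint is active if $\lambda>\nu$. From $\|v\|\le(h+\lambda)\|p\|\le(h+\lambda)\eta\|v\|$ we get $\lambda\ge1/\eta-h>\nu$. So the constraint is active, the Lagrangian is strictly convex, and $p$ is unique. The inequality $\|v\|\ge\lambda\|p\|$ gives $\lambda\le1/\eta$.

(a) We have $r=\Pi_V((1-\eta\lambda)I-\eta D)p$, and the matrix has norm at most $\eta h$. If $V$ is a line, then $p$ is a negative multiple of $v$, so $p=-\eta v$.

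(b) Let $Q=(D+\lambda I)^{-1}$. Its spectrum lies in $[2\eta/3,2\eta]$. Also $\|Q-\eta I\|\le2\eta^2h$ and $\|Q^2-\eta^2I\|\le6\eta^3h$. For $v\ne0$, the equation $\langle v,(Q^2-\eta^2I)v\rangle=0$ defines $\lambda$ smoothly. Differentiating it gives
$$\langle v,Q^3(\dot D+\dot\lambda I)v\rangle=\langle\dot v,(Q^2-\eta^2I)v\rangle,$$
so $|\dot\lambda|\le\|\dot D\|+\frac{81}4h\|\dot v\|/\|v\|$. Since $r=(\eta I-Q)v$,
$$\|\dot r\|=\|(\eta I-Q)\dot v+Q^2(\dot D+\dot\lambda I)v\|\le83\eta^2h\|\dot v\|+8\eta^2\|v\|\|\dot D\|.$$
Integrate along the segment between the two data points. By (a), $r$ is continuous at $v=0$. ∎

Both examples use the orthonormal vectors
$$e=(2,1,0,\dots,0)/\sqrt5,\qquad u=(-1,2,0,\dots,0)/\sqrt5 .$$
We say that $a(e+\zeta)$, with $a\ge0$ and $\zeta\perp e$, has *amplitude* $a$ and *slope* $\zeta$.

**Lemma 6 (Tilt).** *Suppose that for all $j<t$ we have $\|g_j\|\le1/4$, and $-g_j$ has amplitude $a_j$ and a slope of norm at most $1/100$. Put $\sigma_t=\sqrt{(M_{\beta_2}a^2)_t}$. Suppose that $-v_t$ has amplitude $A>0$ and slope $\zeta$. Suppose also that $V_t=\operatorname{span}\{e+\zeta,\omega\}$ for a unit vector $\omega\perp e$ with $\langle\omega,u\rangle\ge2/3$. Then*
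$$d_t=\ell(e+\zeta+\tau\omega),\qquad 0.9\,\eta A\le\ell\le1.1\,\eta A,\qquad \eta\sigma_t/20\le\tau\le\eta\sigma_t/2 .$$

*Proof.* The triangle inequality in each coordinate gives $D_t=\sigma_t(\operatorname{diag}(e)+E)$ with $\|E\|\le0.01$. Also $\|\zeta\|\le0.01$, so $b=-v_t/\|v_t\|$ satisfies $\|b-e\|\le0.01$.

Let $q$ be the normalization of $\omega-\langle\omega,b\rangle b$. Then $|\langle\omega,b\rangle|\le0.01$, $|\langle q,e\rangle|\le0.01$ and $\langle q,u\rangle\ge0.66$. Since $\operatorname{diag}(e)e=(9e-2u)/(5\sqrt5)$,
$$\Big|\langle q,D_tb\rangle+\tfrac{2}{5\sqrt5}\sigma_t\langle q,u\rangle\Big|\le0.03\,\sigma_t .$$
Thus $-\langle q,D_tb\rangle\in[0.08\sigma_t,0.21\sigma_t]$.

Apply Lemma 5 with $h=1/4$. Equation (2) gives $\langle d_t,b\rangle>0$. Its $q$-component shows that $d_t$ is a positive multiple of $b+\tau'q$, where
$$\tau'=\frac{-\langle q,D_tb\rangle}{\langle q,D_tq\rangle+\lambda}\in[0.064\,\eta\sigma_t,\ 0.28\,\eta\sigma_t].$$
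Rewriting $b+\tau'q$ as a multiple of $e+\zeta+\tau\omega$ gives
$$\tau=\frac{\tau'\|e+\zeta\|}{\sqrt{1-\langle\omega,b\rangle^2}-\tau'\langle\omega,b\rangle}\in[0.99\tau',1.01\tau'].$$
The bounds on $\ell$ follow from $\|d_t\|=\eta A\|e+\zeta\|$ and $\tau\le1/8$. ∎

The losses are assembled from two kinds of function. The first is the ramp
$$\psi(s)=\tfrac34-s\quad(s\le\tfrac12),\qquad\psi(s)=(1-s)_+^2\quad(s\ge\tfrac12).$$
It is convex, $1$-Lipschitz and $2$-smooth.

The second, for a nonempty closed convex set $K$, is the Moreau envelope $P_K$ of $\operatorname{dist}(\cdot,K)$. It is convex, $1$-Lipschitz, $1$-smooth and increasing in the distance to $K$. When that distance is at most $1$, we have $P_K(x)=\frac12\operatorname{dist}(x,K)^2$ and $\nabla P_K(x)=x-\Pi_Kx$.

## B Proof of Theorem 1

**The problem.** Let $z$ be uniform on $Z=\{1,\dots,2n\}$. Choose unit vectors $w_I$, for $I\subseteq Z$, in the last $23n$ coordinates, with $\langle w_I,w_J\rangle\le1/2$ for $I\ne J$. Normalized random sign vectors work, since by Hoeffding's inequality they fail with probability at most $2^{4n}\exp(-23n/8)<1$. Put
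$$K_z=\{x:\langle w_J,x\rangle\le\tfrac12\langle u,x\rangle\text{ for all }J\not\ni z\}.$$

Let $c(z)=\frac15+\frac1{50}(n+1)^{-z}\in[0.2,0.21]$. The sample mean of $c$ determines the multiplicity of every $z$, because these multiplicities are the digits of $\sum_i(n+1)^{-z_i}$ in base $n+1$. List the possible means as $c_1<\dots<c_M$, and let $I_j$ be the set of points in a sample with mean $c_j$. Define
$$\Delta=\eta\min_j(c_{j+1}-c_j)\le\frac\eta{100},\qquad b=\frac\Delta{100},\qquad\theta_j=\eta(c_j+b),\qquad\theta_0=\theta_1-\Delta,$$
$$q_j=\frac{u+w_{I_j}}{\sqrt2},\qquad q_0=q_{M+1}=0,\qquad N_j=e+\frac{q_j-q_{j+1}}2 .$$
The loss is
$$f(x,z)=c(z)\psi(\langle e,x\rangle)+h(x)+\tfrac12P_{K_z}(x),\qquad h(x)=\frac{b\Delta}{M+1}\sum_{j=0}^M\psi\Big(\frac{\langle N_j,x\rangle-\theta_j}\Delta\Big).$$

Since $\|N_j\|^2\le2$, the smoothness constant is at most $0.42+4b/\Delta+0.5<1$. The Lipschitz constant is at most $0.21+\sqrt2b+0.5<1$. All terms are nonnegative and vanish at $x^*=e$, so also $f(0,z)\le1$. Thus Assumption 1 holds.

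Fix a sample with mean $c_m$, and write $I=I_m$ and $q=q_m$. Consider a point $x=se+rq$ with $r\ge0$.

- If $z\in I$, then $x\in K_z$. The last term of $f$ therefore contributes nothing to $F_S(x)$ or $\nabla F_S(x)$.
- If $z\notin I$, the constraint with $J=I$ gives $\operatorname{dist}(x,K_z)\ge r/\sqrt{10}$.

**The first step stores the sample.** At $x_0=0$ every ramp in $h$ has derivative $-1$. The sum telescopes, so $-g_0=(c_m+b)e$. Lemma 5(a) gives $x_1=\theta_me$.

At $x_1$ the ramps with $j\ge m$ have derivative $-1$, and the others vanish. Hence
$$-g_1=c_me+\frac b{M+1}\Big((M-m+1)e+\frac q2\Big).$$
Its slope is $\zeta q$ with $0<\zeta\le2.5b\le\eta/4000$.

**The run stays in a half-plane.** We claim that for all $t\ge2$,
$$d_t=\ell_t(e+\rho_tq),\quad\ell_t\ge0,\quad0\le\rho_t\le\tfrac15,\qquad g_t=c_m\psi'(\langle e,x_t\rangle)e .$$
Assume this for all earlier indices. If $v_t=0$, then $d_t=0$. Otherwise $-v_t$ has slope $\zeta_tq$ with $0\le\zeta_t\le\eta/4000$, and $V_t$ is either a line or $\operatorname{span}\{e,q\}$. Lemma 5(a), or Lemma 6 with $\omega=q$, gives the stated form of $d_t$. In particular $\ell_2\ge0.18\eta$.

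Each step $2\le i\le t$ satisfies $\langle N_j,d_i\rangle\ge0.8\ell_i$ for all $j$. Therefore
$$\langle N_j,x_t\rangle\ge\theta_m+0.14\eta\ge\theta_M+\Delta .$$
So $h$ and $\nabla h$ vanish at $x_t$, which proves the claim.

The sequence $\langle e,x_t\rangle$ is nondecreasing. If its limit were below $1$, the amplitudes of all $-g_t$ would be bounded away from zero. So would the $\ell_t$, which is a contradiction. Hence $F_S(x_t)=c_m\psi(\langle e,x_t\rangle)\to0$.

**The tilt accumulates.** Let $t_*\ge2$ be the first time with $\langle e,x_t\rangle>1/2$. For $t<t_*$ we have $F(x_t)\ge\frac15\psi(\frac12)=\frac1{20}$.

For $2\le t\le t_*$ all earlier amplitudes are at least $1/5$, so $\sigma_t\ge1/5$. The space $V_2$ is a plane, because $d_1$ is parallel to $e$ and $\zeta_2>0$. Whenever $V_t$ is a plane in this range, Lemma 6 gives $\rho_t\ge\eta/100$. If $t<t_*$, this exceeds $\zeta_{t+1}$, so $V_{t+1}$ is a plane as well.

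The $q$-coordinate of $x_{t_*}$ is therefore at least $\frac\eta{100}(\frac12-\theta_m)\ge\eta/400$, and it never decreases. A fresh $z$ lies outside $I$ with probability at least $1/2$. For $t\ge t_*$ we conclude that
$$F(x_t)\ge\frac12\cdot\frac12\cdot\frac12\cdot\frac{(\eta/400)^2}{10}\ge10^{-8}\eta^2 .\qquad∎$$

## C Proof of Theorem 2

Let $z$ be uniform on $\{1,\dots,n^2\}$. With probability at least $1/2$, the sample is a set $I$ of $n$ distinct points. We work on this event.

After the first two coordinates, take $n^2$ coordinates with basis vectors $\mathbf 1_z$. For each $n$-element set $J$, put $\phi_J=n^{-1/2}\sum_{z\in J}\mathbf 1_z$. In $O(n\log n)$ further coordinates, choose normalized sign vectors $w_J$ with $\langle w_J,w_{J'}\rangle\le10^{-4}$ for $J\ne J'$. They exist by Hoeffding's inequality. Write $\phi=\phi_I$ and $w=w_I$.

We first prescribe gradients in the orthonormal frame $(e,u,\phi,w)$, and then build a loss that produces them. Frames for different $I$ are related by signed coordinate permutations, which commute with the algorithm. All scalars below are therefore independent of $I$.

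Set
$$m_0=\lceil3+2\log_2(1250n^2/\eta)\rceil,\quad a=\frac1{400m_0},\quad\kappa=\eta a,\quad\theta=\frac\kappa{80},\quad\varepsilon=\frac\theta{\sqrt n},\quad\varrho=\frac{\kappa\varepsilon}{16n},$$
$$N_J=\phi_J-\frac\varepsilon2e-\frac\varepsilon{4\kappa}w_J,\qquad\gamma=\frac\varrho{4\|N_J\|^2},\qquad\delta=\frac{\gamma\varepsilon}{4\kappa a(1-4\kappa)} .$$
The norm $\|N_J\|\in[1,\sqrt2]$ does not depend on $J$. Substitution gives
$$\frac{\eta\theta}{5\cdot10^4\,n^2}\le\delta\le\frac\theta{2\cdot10^4}.$$

### C.1 The prescribed run

Write $-g_t=a_t(e+\zeta_t)$ and $d_t=\ell_t(e+s_t)$. Up to a time $m\le m_0$ defined below, take $a_t=a(1-4\kappa t)\in[0.99a,a]$. While the amplitudes lie in this range, Lemma 6 gives $\ell_t\in[0.89\kappa,1.1\kappa]$ and $\tau\in[2\theta,40\theta]$.

**Storing the sample.** Take $\zeta_0=\varepsilon\phi$. Then $x_1=\kappa(e+\varepsilon\phi)$.

**Introducing $w$.** Take $\zeta_1=\theta u+y\phi+\delta w$, with $y\in[0,\varepsilon]$. Then $\theta\le\|\zeta_1-s_1\|\le\sqrt2\theta$. Lemma 6, with $\omega$ along $\zeta_1-s_1$, gives
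$$s_2=\zeta_1+\mu_1(\zeta_1-s_1),\qquad\sqrt2\le\mu_1\le40 .$$
The $\phi$-component of $s_2$ is $y+\mu_1(y-\varepsilon)$. It is negative at $y=0$ and positive at $y=\varepsilon$. It is continuous in $y$, because the plane is nondegenerate and the solution of (1) is unique. Choose $y$ so that it vanishes. Then $s_2=(1+\mu_1)(\theta u+\delta w)$.

**Amplification.** For $t\ge2$, suppose $s_t=b_tu+c_tw$ with $0<c_t\le\theta$. Take $\zeta_t=(b_t-\theta)u$. Lemma 6, with $\omega$ along $\theta u+c_tw$, gives
$$s_{t+1}=\zeta_t+\mu_t(s_t-\zeta_t),\qquad\sqrt2\le\mu_t\le40 .$$
Thus $c_{t+1}=\mu_tc_t$ and $b_{t+1}=b_t+(\mu_t-1)\theta$.

Let $m$ be the first index with $c_m\ge\theta/40$. Since $\delta\le c_2\le41\delta$, we have $3\le m\le m_0$ and $c_m\le\theta$. Throughout, $\theta\le b_t\le\kappa t\le1/400$, so the slope hypothesis of Lemma 6 holds. Also $\|x_t\|\le2\kappa m_0\le1/200$ for $t\le m$.

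**Drift.** For $t\ge m$, let $g_t=\nabla\Psi(x_t)$, where
$$\Psi(x)=a_m\psi(\langle e+\zeta_m,x\rangle).$$
This agrees with the earlier prescription at $t=m$. Let $\omega$ be the unit vector along $\theta u+c_mw$, so that $\langle\omega,w\rangle\ge1/41$.

By induction and Lemma 6, every nonzero later step has slope $\zeta_m+\tau_t\omega$ with $0<\tau_t\le\kappa/2$. So the search plane no longer changes, and the amplitudes $a_t$ are nonincreasing. All slopes in the run have norm at most $1/100$. As in Appendix B, $\Psi(x_t)\to0$.

The run stops if $\langle e+\zeta_m,x_t\rangle$ reaches $1$. Hence $\langle e,x_t\rangle\le\langle e+\zeta_m,x_t\rangle\le2$. The coordinate $r_t=\langle w,x_t\rangle$ is nondecreasing, and for $t\ge1$,
$$0\le r_t\le\tfrac\kappa2(\langle e,x_t\rangle-\kappa)\le\kappa.\tag{3}$$

Let $t_*$ be the first time with $\langle e+\zeta_m,x_t\rangle>1/2$. For $m<t\le t_*$ we have $\tau_t\ge\kappa/40$, and the corresponding $\ell_t$ sum to at least $0.48$. Hence
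$$r_t\ge\frac{0.48\,\kappa}{40\cdot41}\ge2\cdot10^{-4}\kappa\qquad(t\ge t_*).\tag{4}$$

**Stepsizes.** The first step has $\alpha_{1,1}=\eta$ and $\alpha_{2,1}=0$. For zero steps we take both stepsizes to be zero. Every other step has the form
$$d_{t+1}=\ell_{t+1}\big[(1-\mu)(e+\zeta_t)+\mu(e+s_t)\big].$$
Here $\mu=-\mu_1$ for $t=1$, $\mu=\mu_t$ for $2\le t\le m$, and $\mu=\tau_{t+1}/\tau_t$ for $t>m$.

Since $a_t$ is nonincreasing, so is $\sigma_t$. Lemma 6 then gives $\tau_{t+1}/\tau_t\le10$ and $\ell_{t+1}/\ell_t\le11/9$. Thus $|\mu|\le40$, and
$$\alpha_{1,t+1}=(1-\mu)\ell_{t+1}/a_t,\qquad\alpha_{2,t+1}=\mu\ell_{t+1}/\ell_t$$
are bounded in absolute value by $50\eta$ and $50$. Since $\mu_2>1$, we also have $\alpha_{1,3}<0$.

### C.2 A loss that produces this run

**The decoder.** Let $K=\{x:\langle N_J,x\rangle\le\kappa\varepsilon/2-\varrho\text{ for all }J\}$. It contains $0$ and $e$. It also contains $x_t$ for $t\ge2$, because $\langle\phi,x_t\rangle=\kappa\varepsilon$ and (3) give
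$$\langle N_J,x_t\rangle\le\frac{\kappa\varepsilon}2-\frac{3\varepsilon}8(\langle e,x_t\rangle-\kappa)\le\frac{\kappa\varepsilon}2-\varrho .$$

At $x_1$, constraint $I$ is violated by $\varrho$. Every other constraint has slack at least $15\varrho$, since $\langle\phi_J,\phi\rangle\le1-1/n$. Projecting onto half-space $I$ changes each constraint value by at most $\varrho$, so this projection lies in $K$. Hence $\frac14\nabla P_K(x_1)=\gamma N_I$.

**The ramps.** Put $R_1=-g_1+\gamma N_I$, and $R_t=-g_t$ for the other $t\le m$. By the choice of $\delta$, no $R_t$ has a $w$-component. For $0\le t<m$, the difference $R_t-R_{t+1}$ has:

- an $e$-component $\Delta_t\in[3a\kappa,5a\kappa]$;
- a $u$-component of size at most $40a\theta+a\kappa/100\le a\kappa$;
- a $\phi$-component of size at most $2a\varepsilon$.

So $R_t-R_{t+1}=\Delta_tL_t$, where $L_t=e+\xi_tu+\chi_t\phi$, $|\xi_t|\le1/3$ and $|\chi_t|\sqrt n\le1/120$.

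Define $L_{t,z}=e+\xi_tu+\chi_t\sqrt n\,\mathbf 1_z$, which has squared norm at most $2$. Its average over the sample is $L_t$. For $z\in I$, we have $\langle L_{t,z},x_j\rangle=\langle L_t,x_j\rangle$ for all $j$. Let $\pi_t=\langle L_t,x_t\rangle$, and let
$$K_z=\{x:\langle w_J,x\rangle\le10^{-4}\kappa\text{ for all }J\not\ni z\}.$$
The loss, which does not depend on $I$, is
$$f(x,z)=\Psi(x)+\sum_{t<m}\frac{\Delta_t\kappa}2\,\psi\Big(\frac{2(\langle L_{t,z},x\rangle-\pi_t)}\kappa\Big)+\frac14P_K(x)+\frac14P_{K_z}(x).$$
Each ramp is $40a$-smooth and $8a\kappa$-Lipschitz, and $\Psi$ is $3a$-smooth and $2a$-Lipschitz. Since $am\le1/400$, both totals are below $1$. All terms are nonnegative and vanish at $e$, so Assumption 1 holds.

**Verification.** By (3), the whole run lies in $K_z$ for every $z\in I$. Step $j$ increases $\langle L_t,\cdot\rangle$ by at least $0.9\ell_j$. The argument of ramp $t$ at $x_j$ is therefore at most $0$ for $j\le t$, and at least $1$ for $j>t$.

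For $j\le m$, the ramps contribute $\sum_{t=j}^{m-1}\Delta_tL_t=R_j-R_m$ to $-\nabla F_S(x_j)$, and $\Psi$ contributes $R_m$. The decoder contributes $-\gamma N_I$ at $j=1$ and nothing otherwise. For $j\ge m$, only $\Psi$ is nonzero. So $\nabla F_S(x_j)=g_j$ for all $j$. By induction the prescribed run is the actual run, and $F_S(x_t)\to0$.

For $t<t_*$ we have $F(x_t)\ge\Psi(x_t)\ge a/5$. For $t\ge t_*$ and $z\notin I$, inequality (4) gives $\operatorname{dist}(x_t,K_z)\ge10^{-4}\kappa$, so $F(x_t)\ge10^{-8}\kappa^2/16$. Since $a\ge\kappa=\Omega(\eta/\log(n/\eta))$, the theorem follows. ∎

## D Proof of Theorem 3 and Corollary 4

The weights of $M_\beta$ are at most $\beta^{t-1-j}$. Hence, for $\beta\in\{\beta_1,\beta_2\}$ and any nonnegative sequence,
$$\sum_{t=1}^T(M_\beta a)_t\le B\sum_{j<T}a_j.\tag{5}$$

Write $M=M_{\beta_1}$ and $\bar\eta=\eta\beta_1/(1-\beta_1)$. Lemmas 7 and 8 use only $\eta,\bar\eta\le\eta B\le1/10$.

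We use the usual auxiliary sequence for momentum methods (Ghadimi et al., 2015). Suppose $X_0=0$ and $X_t=X_{t-1}-\eta(Ma)_t+r_t$ for vector sequences $a$ and $r$. Put $m_t=(1-\beta_1^t)(Ma)_t$, $m_0=0$ and $y_t=X_t-\bar\eta m_t$. From $m_t=\beta_1m_{t-1}+(1-\beta_1)a_{t-1}$ we get
$$y_t=y_{t-1}-\eta a_{t-1}+\varepsilon_t,\qquad\varepsilon_t=r_t-\eta\beta_1^t(Ma)_t.\tag{6}$$

Jensen's inequality gives $\sum_{j<t}\|m_j\|^2\le\sum_{j<t}\|a_j\|^2$. For any point $x$, use $\|y_j-x\|^2\le\|y_j-\varepsilon_j-x\|^2+2\|y_j-x\|\|\varepsilon_j\|$, expand by (6), and sum. Since $2\bar\eta+\eta\le0.3$,
$$\|y_t-x\|^2+2\eta\sum_{j<t}\langle a_j,X_j-x\rangle\le\|x\|^2+0.3\,\eta\sum_{j<t}\|a_j\|^2+2\sum_{j=1}^t\|y_j-x\|\|\varepsilon_j\|.\tag{7}$$

**Lemma 7.** *Let $\Phi$ be convex and $1$-smooth. Let $x_t=x_{t-1}-\eta(M\nabla\Phi(x))_t+r_t$ with $x_0=0$, and let $x'_t$ satisfy the same recursion with perturbations $r'_t$. Put $\rho=\sum_{t\le T}\|r_t-r_t'\|$. Then*
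$$E:=\max_{t\le T}\|x_t-x'_t\|\le3\rho,\qquad Q:=\Big(\eta\sum_{t<T}\|\nabla\Phi(x_t)-\nabla\Phi(x'_t)\|^2\Big)^{1/2}\le3\rho .$$

*Proof.* Apply (7) with $X_t=x_t-x'_t$, $a_t=\nabla\Phi(x_t)-\nabla\Phi(x'_t)$ and $x=0$. Cocoercivity gives $\langle a_t,X_t\rangle\ge\|a_t\|^2$. Smoothness gives $\|a_t\|\le E$, so $\sum_t\|\varepsilon_t\|\le\rho':=\rho+E/10$.

With $Y=\max_{t\le T}\|y_t\|$, we obtain $Y^2\le2Y\rho'$ and $Q^2\le2Y\rho'$. Thus $Y,Q\le2\rho'$. Finally $E\le Y+E/10\le2\rho+0.3E$, which gives both claims. ∎

By Lemma 5, every variant satisfies
$$x_t=x_{t-1}-\eta v_t+r_t,\qquad\|r_t\|\le\eta^2h_t\|v_t\|,\qquad h_t=\|D_t\|.$$

**Lemma 8.** *For every variant and every sample, $W:=\eta\sum_{t<T}\|g_t\|^2\le2$ and $\sum_{t\le T}\|r_t\|\le2\eta B$. Moreover, with $b=\|\nabla F_S(x^*)\|$,*
$$\frac1T\sum_{t<T}\big(F_S(x_t)-F_S(x^*)\big)\le\frac2{\eta T}+b .$$

*Proof.* By Jensen's inequality and (5),
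$$\eta\sum_{t\le T}\|v_t\|^2\le BW,\qquad\eta\sum_{t\le T}h_t^2\le BW.\tag{8}$$
Hence $\sum\|r_t\|\le\eta BW$. In (6), with $X_t=x_t$ and $a=g$, we therefore have $\sum\|\varepsilon_t\|\le\eta B(W+1)$.

Since $F_S$ is $1$-smooth and $1$-Lipschitz,
$$F_S(y_{t+1})\le F_S(y_t)-\eta\|g_t\|^2+\eta\bar\eta\|m_t\|\|g_t\|+\tfrac{\eta^2}2\|g_t\|^2+\|\varepsilon_{t+1}\|.$$
Sum over $t<T$ and use $F_S\ge0$ and $F_S(0)\le1$. This gives $0.75W\le1.1$, which proves the first two claims. It also gives $\sum\|\varepsilon_t\|\le0.3$.

Let $Y=\max\{1,\max_{t\le T}\|y_t-x^*\|\}$. By convexity,
$$\langle g_t,x_t-x^*\rangle\ge F_S(x_t)-F_S(x^*)\ge-b\|x_t-x^*\|\ge-1.1\,bY .$$
Inequality (7) with $x=x^*$ gives $Y^2\le1.6+0.6Y+2.2\,\eta TbY$, so $Y\le2.2(1+\eta Tb)$. At $t=T$, it also gives
$$2\eta\sum_{t<T}\big(F_S(x_t)-F_S(x^*)\big)\le1.6+0.6Y .$$
The last claim follows. ∎

**Proof of Theorem 3.** First let $k\in\{1,\mathrm{full}\}$. If $\eta T<1$, then $\|x_t-x^*\|\le2$ for $t<T$ and the bound is immediate. So assume $\eta T\ge1$.

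Let $S'$ differ from $S$ in one example, and use primes for its run. Then $g'_t=\nabla F_S(x'_t)+\xi_t$ with $\|\xi_t\|\le2/n$. Lemma 7 applies with $\Phi=F_S$ and perturbations $r_t$ and $r'_t-\eta(M\xi)_t$. Thus
$$\rho\le\frac{2\eta T}n+\sum_{t\le T}\|r_t-r'_t\|.$$
For $k=1$ the sum is zero, by Lemma 5(a).

For $k=\mathrm{full}$, put $\tilde Q^2=\eta\sum_{t<T}\|g_t-g_t'\|^2$. Lemma 7 gives $\tilde Q\le3\rho+2\sqrt{\eta T}/n$. The triangle inequality in each coordinate gives $\|D_t-D'_t\|^2\le(M_{\beta_2}\|g-g'\|^2)_t$. By (5), both $\eta\sum\|D_t-D_t'\|^2$ and $\eta\sum\|v_t-v_t'\|^2$ are at most $B\tilde Q^2$. Lemma 5(b), inequality (8) and Cauchy–Schwarz now yield
$$\sum_{t\le T}\|r_t-r'_t\|\le83\cdot4\sqrt2\,\eta B\tilde Q\le\frac{\tilde Q}6\le\frac\rho2+\frac{\eta T}{3n}.$$

In both cases $\rho\le5\eta T/n$, and so $\|x_t-x_t'\|\le15\eta T/n$ for $t\le T$.

If replacing one example changes an algorithm's loss at every $z$ by at most $\epsilon$, then its expected generalization gap is at most $\epsilon$ (Bousquet & Elisseeff, 2002; Hardt et al., 2016). Since $f$ is $1$-Lipschitz, $\mathbb E[F(x_t)-F_S(x_t)]\le15\eta T/n$. Also $\mathbb EF_S(x^*)=F(x^*)$, and $\mathbb Eb\le n^{-1/2}$ because $\nabla F(x^*)=0$. Lemma 8 gives
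$$\mathcal E_T\le\frac2{\eta T}+\frac1{\sqrt n}+\frac{15\eta T}n\le\frac3{\eta T}+\frac{16\eta T}n .$$

Now let $k\ge2$, and let $\bar x_t$ be the one-direction run on the same sample. Lemmas 7 and 8 give $\|x_t-\bar x_t\|\le6\eta B$. By smoothness and $\frac12\|\nabla F(x)\|^2\le F(x)-\min F$,
$$F(x_t)-\min F\le2\big(F(\bar x_t)-\min F\big)+\|x_t-\bar x_t\|^2 .$$
Averaging and taking expectations proves the second bound. ∎

**Proof of Corollary 4.** For the upper bounds, apply Theorem 3 with $n\ge T^2$. Take $\eta=\eta_0$ for $k\in\{1,\mathrm{full}\}$, and $\eta=\eta_0T^{-1/3}$ for $k\ge2$.

For the lower bounds, consider the deterministic loss $a\psi(x)$ on $\mathbb R$, with $a=1/(2+2\eta T)$. It satisfies Assumption 1. Every step has length at most $\eta a$, so $x_t\le1/2$ for $t\le T$. For every variant,
$$\mathcal E_T\ge\frac a4=\frac1{8(1+\eta T)} .$$
Since $\eta\le1$, this is $\Omega(T^{-1})$.

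For $k\ge2$, this example gives $\Omega(T^{-2/3})$ when $\eta\le T^{-1/3}$. When $\eta\ge T^{-1/3}$, Theorem 1 gives $\Omega(T^{-2/3})$ for every $n$. ∎
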